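# The Memory Cost of Minimax Optimal Kernel Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral regularization makes the kernel two-sample test minimax optimal, and random features make the regularized test cheaper. Known results give sufficient numbers of features for particular statistics. We determine what any test can achieve with limited memory. Suppose the eigenvalues of the integral operator are at most $i^{-\beta}$, $\beta>1$, and the likelihood ratio has smoothness $\theta>\frac12-\frac1{4\beta}$. With $n$ observations per sample, one pass, $S\gtrsim\log n$ bits of memory and free read-only randomness, the minimax separation is, up to logarithmic factors,
$$\big(n\min\{S,S_*\}^{\beta-1/2}\big)^{-\frac{2\theta}{2\theta+1}},\qquad S_*=n^{\frac{2}{4\theta\beta+1}}.$$
The upper bound holds for every kernel with bounded random features, and is attained without forming a covariance matrix. The lower bound holds for the Gaussian kernel in dimension at least $2\min\{S,S_*\}$, against all algorithms. It also covers arbitrary post-processing of any data-independent $S$-bit feature map. If $\theta\beta\ge3/4$, it extends to $p$ passes with $pS$ in place of $S$. In this setting, the statistically suboptimal rate of the plain MMD test is the best possible with polylogarithmic memory, up to logarithmic factors.

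## 1 Introduction

A two-sample test decides from data whether two distributions $P$ and $Q$ coincide. The maximum mean discrepancy (MMD) test (Gretton et al., 2012) does so on general domains by comparing kernel mean embeddings. Hagrass et al. (2024) studied it against alternatives of smoothness $\theta$ that are separated in a Hellinger-type distance. Its separation rate is $n^{-2\theta/(2\theta+1)}$, while the minimax rate under eigenvalue decay $i^{-\beta}$ is $n^{-4\theta\beta/(4\theta\beta+1)}$ for sufficiently smooth alternatives. They closed the gap by whitening the mean difference with a regularized covariance operator.

Whitening is expensive. Mukherjee and Sriperumbudur (2025) replaced the kernel by $l$ random features and asked how the computational budget trades off against the separation rate. They proved that $l\gtrsim n^{2(\beta+1)/(4\theta\beta+1)}$ features preserve the minimax rate. Their test diagonalizes an $l\times l$ matrix.

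This leaves open whether the expense is intrinsic. A different feature map, a learned representation or a nonlinear statistic might reach the minimax rate with almost no resources. We show that, in high dimension, none of them can, and we find the whole curve that joins the MMD rate to the minimax rate as memory grows.

### 1.1 Contributions

Write
$$S_*=n^{\frac2{4\theta\beta+1}},\qquad \Delta_*=n^{-\frac{4\theta\beta}{4\theta\beta+1}},\qquad \Delta_n(S)=\big(n\min\{S,S_*\}^{\beta-1/2}\big)^{-\frac{2\theta}{2\theta+1}}. \tag{1}$$
Then $\Delta_n(1)$ is the MMD rate and $\Delta_n(S_*)=\Delta_*$.

(i) *A lower bound for all algorithms.* For the Gaussian kernel in dimension at least $2\min\{S,S_*\}$, every one-pass test with $S\ge\log n$ bits needs separation $\gtrsim\Delta_n(S)/\sqrt{\log n}$. This holds for all $\theta>0$ and $\beta>1$. If $\theta\beta\ge3/4$, the same statement with $pS$ in place of $S$ holds for $p$ passes (Theorem 6).

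(ii) *A matching test.* For every kernel with bounded random features, a one-pass test with $S\gtrsim\log n$ bits attains separation $\lesssim\Delta_n(S/\log n)$, provided $\theta>\frac12-\frac1{4\beta}$ or $S\le n^{1/\beta}$. It has finite-sample level $\alpha$ and needs no permutations (Section 4).

(iii) *A limit on whitening.* Let $y=Ax+\sigma\xi$, where $x$ and $\xi$ are standard Gaussian in $\mathbb R^m$ and $A$ is a random matrix. Knowing $A$, one recovers the residual $\xi$ exactly. We show that no summary of $(x,y)$ built from $e^{O(m)}$ sets fixed in advance explains more than about a fraction $\sigma^2$ of the variance of $\xi$ in any direction (Proposition A.3). This is the main step in (i).

### 1.2 Related work

Fast kernel tests with optimality guarantees have been built from random features (Choi and Kim, 2024), thinning (Domingo-Enrich et al., 2023), Nyström approximation (Chatalic et al., 2025) and fast summation in low dimension (Choi et al., 2026). These papers treat MMD or $L^2$ separation and do not bound what other memory-limited algorithms can do. The closest work for our class of alternatives is Mukherjee and Sriperumbudur (2025).

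Memory lower bounds are known for uniformity testing (Diakonikolas et al., 2019; Li and Lyu, 2025), for detecting planted structures (Garg et al., 2026) and for linear regression (Sharan et al., 2019; Dagan et al., 2019). For a $k$-dimensional Gaussian mean with known covariance, compressing each observation to $S\le k$ bits gives the squared separation $k/(n\sqrt S)$ when $n$ is large (Szabó et al., 2023). Taking $k=\Delta^{-1/(2\theta\beta)}$ would suggest the rate $(n\sqrt S)^{-2\theta\beta/(2\theta\beta+1)}$ here. The rate (1) is larger by a power of $S_*/S$, because the covariance is unknown. Kong and Valiant (2018) showed that an unknown ill-conditioned covariance can hide a signal when there are fewer observations than dimensions. In our construction the observations can far outnumber the dimensions, and the obstacle is memory.

Several ingredients are borrowed. Projecting many random features down to a few is due to Hamid et al. (2014). Learning a witness on one half of the data and testing it on the other follows Kübler et al. (2022). Our analysis of averaged stochastic gradients follows ideas of Bach and Moulines (2013). The two-step information argument in Proposition A.4 is that of Acharya et al. (2022), which we extend to repeated queries. Proposition A.3 is related in spirit to the sampling theorem of Klartag and Regev (2011) and to the bounds on random marginals of Dann et al. (2016).

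Sections 2 and 3 set up the problem. Section 4 presents the test and Section 5 the lower bound. Proofs are in Section 7, with technical results in Appendix A.

## 2 Definitions, notations, and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|w\|_H^2=w^\top Hw$, and $\preceq$ for the positive semidefinite order. Constants $c,C>0$, including those hidden in $\lesssim$, may change between occurrences. They never depend on $n$, $S$, $p$ or the dimension of the data. We assume throughout:

**(A)** The kernel has the form $K(x,y)=\int\varphi(x,\omega)\varphi(y,\omega)\,d\Xi(\omega)$, where $\Xi$ is a probability measure, $\varphi$ is continuous on a product of second countable spaces, and $|\varphi|\le\sqrt\kappa$.

The Gaussian kernel $K(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$ satisfies (A) with Fourier features and $\kappa=2$.

Let $R=(P+Q)/2$ and $u=dP/dR-1$. Then $|u|\le1$ and $Pf-Qf=2\langle u,f\rangle$, where norms and inner products of functions are in $L^2(R)$. With $\bar\varphi_\omega=\varphi(\cdot,\omega)-R\varphi(\cdot,\omega)$, the centered integral operator is
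$$\mathcal T=\int\bar\varphi_\omega\otimes\bar\varphi_\omega\,d\Xi(\omega).$$
Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. It is the compression of $\Upsilon f=\int K(\cdot,x)f(x)\,dR(x)$ to mean-zero functions, so $\lambda_i\le\lambda_i(\Upsilon)$. A mean-zero function $f$ in the reproducing kernel Hilbert space $\mathcal H$ satisfies $\|\mathcal T^{-1/2}f\|\le\|f\|_{\mathcal H}$.

## 3 Problem setup

### 3.1 Minimax testing

We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ on $\mathcal X$. We test $H_0:P=Q$ against
$$\mathcal P_{\theta,\beta,\Delta}=\big\{(P,Q):\ \lambda_i\le i^{-\beta}\ \text{for all } i,\quad u=\mathcal T^\theta f\text{ with }\|f\|\le1,\quad \|u\|^2\ge\Delta\big\},$$
where $\theta>0$ and $\beta>1$. This is the class of Hagrass et al. (2024), with unit constants and with the eigenvalue decay imposed as an upper bound. Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. A level-$\alpha$ test *attains separation* $\Delta$ if its Type-II error is at most $\delta$ throughout $\mathcal P_{\theta,\beta,\Delta}$.

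### 3.2 Tests with limited memory

A *streaming algorithm with $S$ bits* has read-only access to a random seed that is independent of the data. On reading an observation, it replaces its $S$-bit state by an arbitrary measurable function of the state, the observation and the seed. Our lower bound holds in a more permissive model.

**Definition.** An *$(S,p)$-test* uses its seed to fix a dictionary of at most $2^S$ measurable maps $\psi:\mathcal X\to\{0,1\}^S$. It then repeatedly chooses an observation and a map from the dictionary, and receives the value of the map at that observation. Each observation may be queried at most $p$ times. The choices and the final decision may depend on the seed and on all earlier answers.

There are two main examples.

- A $p$-pass streaming algorithm with $S$ bits is an $(S,p)$-test whose dictionary is indexed by its states. Time-dependent transitions cost another $\lceil\log_2(2np)\rceil$ bits. This includes training any model for $p$ epochs, if the model and its optimizer fit in $S$ bits.
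- Any test computed from $l$ data-independent features, each recorded to $B$ bits, is an $(lB,1)$-test. The processing of these features, including covariance estimation and permutation, is unrestricted.

Let $\Delta_{\min}(S,p)$ be the infimum of the separations attained by level-$\alpha$ $(S,p)$-tests.

## 4 Streaming spectral regularized test

### 4.1 Construction of the test

Choose integers $2\le l\le n$ and $L\ge1$. Put $T=\lfloor n/2\rfloor$, $b^2=32\kappa\log n$ and $\gamma=\delta/(1024b^2)$. Let $[\,\cdot\,]$ round each coordinate toward zero to a multiple of $2^{-\lceil5\log_2n\rceil}$.

The seed consists of $\omega_1,\dots,\omega_L\sim\Xi$ and an $l\times L$ matrix $G$ with $N(0,1/l)$ entries, all independent. Define
$$\Phi_L(x)=L^{-1/2}\big(\varphi(x,\omega_i)\big)_{i\le L},\qquad \Phi(x)=[G\Phi_L(x)]\,\mathbf 1\{|G\Phi_L(x)|\le b\}.$$
Read the data in the order $X_1,Y_1,X_2,Y_2,\dots$, and let $D_t=\Phi(X_t)-\Phi(Y_t)$.

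1. Starting from $\hat w_0=0$, compute for $t=1,\dots,T$
$$\hat w_t=\big[\hat w_{t-1}+\gamma\,(1-\langle\hat w_{t-1},D_t\rangle)D_t\big],$$
and accumulate $\hat w=\sum_{t\le T}\hat w_t$.
2. For $t=T+1,\dots,2T$, let $s_t=\langle\hat w,D_t\rangle$. Reject $H_0$ if
$$\sum_ts_t>\Big(2\log\frac1\alpha\sum_ts_t^2\Big)^{1/2}.$$

Apart from rounding, the mean of the iterates in Step 1 is the Landweber spectral filter applied to the mean difference. The test therefore whitens without storing a covariance matrix.

### 4.2 Level and separation boundary

**Theorem 1 (Level and memory).** *Under (A), the test has level $\alpha$. It is a one-pass streaming algorithm with $O(l\log n)$ bits.*

**Theorem 2 (Separation boundary).** *Suppose (A) holds, $u=\mathcal T^\theta f$ with $\|f\|\le1$, and $\|u\|^2\ge\Delta$. Put*
$$\nu=\frac1l\sum_{i\ge\lfloor l/2\rfloor}\lambda_i+\frac{\log n}n.$$
*There is $C_0=C_0(\delta,\kappa,\theta)$ such that the power is at least $1-\delta$ whenever $n\ge C_0$, $L\ge C_0\Delta^{-1/(2\theta)}$ and*
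$$\Delta\min\Big\{1,\frac{\Delta^{1/(2\theta)}}\nu\Big\}\ge C_0\log\frac e\alpha\cdot\frac{\sqrt l}n. \tag{2}$$

Since $\Delta\le1$, condition (2) implies that $L=n^2$ is always large enough.

**Corollary 3 (Polynomial decay).** *Suppose (A) holds, $S\ge C\log n$, and either $\theta>\frac12-\frac1{4\beta}$ or $S\le n^{1/\beta}$. For large $n$ and suitable $l$ and $L$, the test uses at most $S$ bits and attains separation $C\Delta_n(S/\log n)$.*

**Corollary 4 (Exponential decay).** *Suppose (A) holds, $\theta>\frac12$, and the eigenvalue condition is replaced by $\lambda_i\le e^{-\tau i}$ with $\tau>0$. For large $n$, the test attains separation $C\sqrt{\log n}/n$ with $O(\log^2n)$ bits.*

### 4.3 Adaptation

**Corollary 5.** *Under the conditions of Corollary 3, a one-pass test with $S$ bits that does not depend on $\theta$ or $\beta$ attains separation $C\log\log n\cdot\Delta_n(S/\log n)$.*

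## 5 Memory complexity of two-sample tests

### 5.1 Lower bound

**Theorem 6.** *Let $K$ be the Gaussian kernel on $\mathbb R^d$, and let $\theta>0$ and $\beta>1$. There are $c_0>0$ and $n_0$, depending only on $\alpha,\delta,\theta,\beta$, with the following property. Let $n\ge n_0$, $S\ge\log n$ and $p\ge1$ be integers, and put $m=\min\{pS,\lfloor S_*\rfloor\}$. Suppose $d\ge2m$ and*
$$p=1\qquad\text{or}\qquad m^{3/2}\Delta_n(m)\le1. \tag{3}$$
*Then no level-$\alpha$ $(S,p)$-test attains separation*
$$\Delta=c_0\,\Delta_n(m)\,\Big(\log\frac{eS_*}m\Big)^{-\frac\theta{2\theta+1}}. \tag{4}$$

For $m\le S_*$, definition (1) gives
$$m^\beta\Delta_n(m)^{1/(2\theta)}=(m/S_*)^{\frac{4\theta\beta+1}{4\theta+2}}\le1. \tag{5}$$
Hence (3) holds for all $S$ and $p$ when $\theta\beta\ge3/4$. This includes the whole range $\theta>\frac12+\frac1{4\beta}$ in which Mukherjee and Sriperumbudur (2025) obtain a speedup over the exact test. For every $\theta>0$, condition (3) also holds for large $n$ when $pS$ is polylogarithmic.

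### 5.2 Comparison of the bounds

**Corollary 7.** *Let $K$ be the Gaussian kernel on $\mathbb R^d$ with $d\ge2\min\{pS,S_*\}$. Let $S\ge C\log n$ and let $n$ be large.*

*(i) If $\theta>\frac12-\frac1{4\beta}$ or $S\le n^{1/\beta}$, then*
$$(\log n)^{-1/2}\,\Delta_n(S)\lesssim\Delta_{\min}(S,1)\lesssim(\log n)^{\beta-1/2}\,\Delta_n(S).$$

*(ii) For every $\theta>0$, if $S$ and $p$ are at most polylogarithmic in $n$, then $\Delta_{\min}(S,p)=n^{-2\theta/(2\theta+1)}$ up to polylogarithmic factors.*

*(iii) If $p=1$ or $\theta\beta\ge3/4$, attaining separation $O(\Delta_*)$ requires $pS\gtrsim S_*$. If $\theta>\frac12-\frac1{4\beta}$, one pass and $O(S_*\log n)$ bits suffice.*

For comparison, the guarantee of Mukherjee and Sriperumbudur (2025) uses $S_*^{\beta+1}$ features and a matrix with $S_*^{2\beta+2}$ entries. For $\theta=1$ and $\beta=2$, that matrix has $n^{4/3}$ entries, while the optimal one-pass memory is $n^{2/9}$ bits up to one logarithm.

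## 6 Conclusion

For the Gaussian kernel in high dimension, and in the range of Corollary 7(i), the best use of $S$ bits is spectral regularization at scale $\min\{S,S_*\}^{-\beta}$, up to logarithms. Sketched random features implement it, and no other one-pass method does better by more than logarithmic factors.

The results have three limitations. First, the hard alternatives live in dimension $2\min\{pS,\lfloor S_*\rfloor\}$ and satisfy the eigenvalue decay only as an upper bound. The theorem therefore settles the dimension-free question, and the trade-off in a fixed dimension may differ. Second, the seed is not charged to memory. This strengthens the lower bound but is an assumption in the upper bound. Third, we have no matching algorithm for polynomially many passes.

## 7 Proofs

### 7.1 Proof of Theorem 1

Under $H_0$, given the seed and the first $T$ pairs, the $s_t$ are independent and symmetric. Condition also on their absolute values. Hoeffding's inequality then bounds the rejection probability by $\alpha$.

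Since $|D_t|\le2b$, we have $\|I-\gamma D_tD_t^\top\|\le1$, and so $|\hat w_t|\le2\gamma bt$. The algorithm stores $\Phi(X_t)$, the iterate, its running sum, two scalar sums and a counter. Each stored number is polynomially bounded in $n$ and lies on a fixed dyadic grid of polynomially small mesh. It therefore needs $O(\log n)$ bits. ∎

### 7.2 Proof of Theorem 2

Given the seed, let $\bar D=\mathbb ED_1$ and $H=\mathbb ED_1D_1^\top$. Put
$$F_t=\gamma\sum_{i=0}^{t-1}(I-\gamma H)^i,\qquad \eta=\bar D^\top F_T\bar D,\qquad\lambda=(\Delta/2)^{1/(2\theta)}.$$
For large $C_0$, condition (2) gives $\lambda\Delta\ge n^{-2}$. Thus, with probability at least $1-\delta/4$, the seed admits a vector $w$ as in Lemma A.1. Fix such a seed.

The inequality $(1-\gamma x)^T\le(1+\gamma Tx)^{-1}$ for $0\le\gamma x\le1$ gives $F_T\succeq(H+(\gamma T)^{-1}I)^{-1}$. Also $(\gamma T)^{-1}\lesssim\nu$. By Cauchy–Schwarz and (2),
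$$\eta\ge\frac{\langle w,\bar D\rangle^2}{\|w\|_H^2+|w|^2/(\gamma T)}\ge\frac{c\Delta}{1+\nu/\lambda}\ge c\,C_0\log\frac e\alpha\cdot\frac{\sqrt l}T. \tag{6}$$

Let $\bar w$ be the average of the unrounded iterates. Each update is nonexpansive, so $|\hat w/T-\bar w|\le T\sqrt l\,n^{-5}\le n^{-3}$. Lemma A.2 and Chebyshev's inequality give
$$\mathbb P\{\langle\bar w,\bar D\rangle<\eta/4\}\le\frac{64}{T\eta}+\frac\delta4.$$
Apply also Markov's inequality to $\|\bar w\|_H^2$. For large $C_0$, with probability at least $1-\delta/2$,
$$M_1:=\langle\hat w/T,\bar D\rangle\ge\eta/8,\qquad M_2:=\|\hat w/T\|_H^2\le C(\eta+l/T).$$

In Step 2, the variables $s_t/T$ are conditionally i.i.d. with mean $M_1$ and second moment $M_2$. With probability at least $1-\delta/4$,
$$\sum_t s_t/T\ge TM_1-\sqrt{8TM_2/\delta},\qquad\sum_t(s_t/T)^2\le8TM_2/\delta.$$
The test then rejects if $TM_1^2/M_2\ge C\log(e/\alpha)$. This follows from (6) for large $C_0$, because $TM_1^2/M_2\ge c\min\{T\eta,\,T^2\eta^2/l\}$. ∎

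### 7.3 Proofs of Corollaries 3–5

Take $L=n^2$ throughout.

For Corollary 3, take $l\asymp\min\{S/\log n,S_*\}$, small enough to respect the memory bound. Either hypothesis gives $l^\beta\lesssim n/\log n$, so $\nu\lesssim l^{-\beta}$. Condition (2) reduces to
$$\Delta\gtrsim\sqrt l/n\qquad\text{and}\qquad\Delta^{1+1/(2\theta)}\gtrsim l^{1/2-\beta}/n.$$
Both hold for $\Delta=C\Delta_n(S/\log n)$, since $\Delta_*=\sqrt{S_*}/n$.

For Corollary 4, take $l=\lceil C\log n\rceil$, so that $\nu\lesssim(\log n)/n$. As $\theta>\frac12$, the minimum in (2) equals $1$ for large $n$.

For Corollary 5, run the tests with $l=2,4,8,\dots$ up to $\min\{n,cS/\log n\}$ in parallel, each at level $\alpha/\log_2n$. Reject if any of them rejects. The memory requirements form a geometric sum. One value of $l$ is within a constant factor of the choice above, and the right side of (2) grows by a factor $O(\log\log n)$. ∎

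### 7.4 Proof of Theorem 6

The pooled distribution will have $m$ directions of large variance and $m$ directions of small variance, in a random orientation. The alternatives perturb it along a direction of small variance.

**Step 1: the null distributions.** Let $\Delta$ be as in (4), and define
$$\varepsilon^2=3\Delta,\qquad\lambda_0=(2\varepsilon^2)^{1/(2\theta)},\qquad h^2=\frac{(8m)^{-\beta}}{16},\qquad\sigma^2=\frac{32\lambda_0}{h^2}.$$
By (5), $\sigma\le1$ if $c_0$ is small.

Fix an $m\times m$ matrix $A$ with $\|A\|\le3$. For independent $x,\xi\sim N(0,I_m)$, let $R'=N(0,\Gamma)$ be the law of
$$z=h\,(x,\ Ax+\sigma\xi)\in\mathbb R^{2m}\subset\mathbb R^d.$$
We regard $\xi$ as a linear function of $z$. The map $(x,\xi)\mapsto(x,Ax+\sigma\xi)$ has norm at most $4$, and its inverse has norm at most $4/\sigma$. So the eigenvalues $\tau_i$ of $\Gamma$ satisfy
$$2\lambda_0\le\tau_i\le(8m)^{-\beta},\qquad\operatorname{Tr}\Gamma\le1/4.$$
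Put $R=N(0,\Gamma(I+\Gamma))$ and $\rho(z)=\exp\{-\frac12z^\top(I+\Gamma)^{-1}z\}$. Comparing densities gives
$$\rho\,dR=\det(I+\Gamma)^{-1/2}\,dR'. \tag{7}$$
Under $R$, the vector $\xi$ is centered Gaussian with covariance at most $2I$.

By Mehler's formula (Rasmussen and Williams, 2006, §4.3.1), the operator $\Upsilon$ on $L^2(R)$ has eigenvalues
$$\det(I+\Gamma)^{-1}\prod_{i=1}^{2m}\Big(\frac{\tau_i}{1+\tau_i}\Big)^{k_i},\qquad k\in\{0,1,\dots\}^{2m}.$$
The eigenfunctions with $\sum_ik_i=1$ span $\mathcal V=\{\langle a,\cdot\rangle\rho:a\in\mathbb R^{2m}\}$. Their eigenvalues are at least $\min_i\tau_i/2\ge\lambda_0$. These functions are odd, so $\mathcal T=\Upsilon$ on $\mathcal V$.

The $1/\beta$-th powers of the eigenvalues with $k\ne0$ sum to at most $(1-\frac1{8m})^{-2m}-1\le\frac13$. Hence
$$\lambda_i(\Upsilon)\le(3(i-1))^{-\beta}\le\tfrac23\,i^{-\beta},\qquad i\ge2. \tag{8}$$
Under any distribution $\lambda_1\le1$, because $K(z,z)=1$.

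**Step 2: the alternatives.** For $v\in\{\pm m^{-1/2}\}^m$, let $u_v=\varepsilon\langle v,\xi\rangle\rho\in\mathcal V$. We have $1-|z|^2/2\le\rho\le1$ and $\mathbb E_{R'}[\langle v,\xi\rangle^2|z|^2]\le3\operatorname{Tr}\Gamma$. Together with (7) and Step 1, this gives
$$\varepsilon^2/2\le\|u_v\|^2\le\varepsilon^2,\qquad\|u_v\|_\infty^2\le\|u_v\|_{\mathcal H}^2\le\varepsilon^2/\lambda_0. \tag{9}$$

Let $E_v=\{\langle v,\xi\rangle^2\le C_1\log n\}$ and $E=\{|\xi|^2\le C_1m\}$. For large $n$ we have $m\ge\log n$ and $\sigma^2\ge n^{-1/(2\theta)}$. Gaussian tail bounds let us fix $C_1=C_1(\theta)$ such that
$$R(E_v^c),\quad\mathbb E_R[\langle v,\xi\rangle^2;E_v^c],\quad\mathbb E_R[|\xi|^2;E^c]\ \le\ \min\{n^{-5},\sigma^2\}. \tag{10}$$
For large $n$ we also have $b_0:=\varepsilon\sqrt{C_1\log n}\le\frac12$.

If $\theta\ge\frac12$, take $P_v,Q_v=(1\pm u_v)R$. Here $\varepsilon^2/\lambda_0\le1$, so these are probability measures by (9). Moreover $\|\mathcal T^{-\theta}u_v\|^2\le\lambda_0^{-2\theta}\varepsilon^2\le1$.

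If $\theta<\frac12$, take $P_v,Q_v=(1\pm u_v)R(\cdot\mid E_v)$. The function $u_v$ still has mean zero, and $|u_v|\le b_0$ on $E_v$. By (9) and (10), its squared norm under the new pooled law lies in $[\Delta,\frac32\varepsilon^2]$. That law is at most $\frac32R$, so each eigenvalue of $\Upsilon$ grows by a factor of at most $\frac32$. Under that law, Hölder's inequality gives
$$\|\mathcal T^{-\theta}u_v\|^2\le\|u_v\|^{2-4\theta}\|u_v\|_{\mathcal H}^{4\theta}\le\tfrac32\varepsilon^2\lambda_0^{-2\theta}\le1.$$

With (8), we get $(P_v,Q_v)\in\mathcal P_{\theta,\beta,\Delta}$ in both cases. Put $\tilde u_v=u_v\mathbf 1_{E_v}$. In both cases, $P_v$ and $Q_v$ are within total variation $n^{-5}$ of $(1\pm\tilde u_v)R$. We work with the latter laws, which changes the power by at most $2n^{-4}$.

Finally, let $\zeta=\xi\rho\mathbf 1_E$. Both $\zeta$ and $\tilde u_v$ have mean zero under $R$, and
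$$|\zeta|^2\le C_1m,\qquad|\tilde u_v|\le b_0,\qquad\|\tilde u_v-\varepsilon\langle v,\zeta\rangle\|^2\le2n^{-5}. \tag{11}$$

**Step 3: the test cannot whiten.** Suppose first that $m=pS$. Draw $A$ with i.i.d. $N(0,1/m)$ entries, conditioned on $\|A\|\le3$, independently of the seed. Fix the seed.

Call a set a *cell* if it is an intersection of at most $p$ level sets of dictionary maps. There are at most $4^{pS}+1\le5^m$ cells, and they do not depend on $A$. Apply Proposition A.3 to the cells, intersected with $\mathbb R^{2m}$ and scaled by $1/h$. By (7) and $\rho\le1$, each cell $U$ and unit vector $\mathbf e$ satisfy
$$\frac{\langle\mathbf e,\mathbb E_R[\xi\rho\mathbf 1_U]\rangle^2}{R(U)}\le\frac{\langle\mathbf e,\mathbb E_{R'}[\xi\mathbf 1_U]\rangle^2}{R'(U)}.$$
The truncation to $E$ is controlled by (10). So, with probability at least $1-2e^{-m/2}$ over $A$, hypothesis (A.4) of Proposition A.4 holds with
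$$j=C\sigma^2\sqrt{\log(e/\sigma)}.$$

By (4) and (5),
$$\log\frac e\sigma\le C\log\frac e{c_0}\,\log\frac{eS_*}m,\qquad n\varepsilon^2\sigma^2=Cnm^\beta\Delta^{1+\frac1{2\theta}}\le\frac{Cc_0\sqrt m}{\sqrt{\log(eS_*/m)}}.$$
Hence $n\varepsilon^2j\le C\sqrt{c_0m}$. If $p\ge2$, condition (3) also gives $\varepsilon^2m^2\le3c_0\sqrt m$ and $b_0^2\sqrt m\le3C_1c_0$.

Apply Proposition A.4 with $N=2n$ and the values in (11). In its notation, $\varepsilon^2\Lambda\le C\sqrt{c_0m}$. Also $pN\varsigma\to0$, since $p\le S_*\le n^2$. Therefore $\mathsf K\le Cc_0+o(1)$.

If instead $pS>\lfloor S_*\rfloor$, let the test query each observation once for the values of all its maps. This only makes it stronger. Hypothesis (A.4) holds with $j=2$ by Cauchy–Schwarz, and $n\varepsilon^2\le Cc_0\sqrt m$. The case $p=1$ of Proposition A.4 gives the same bound on $\mathsf K$.

**Step 4: conclusion.** For every $A$, the test has level $\alpha$ under $P=Q=R$. Its power, averaged over the seed, $A$ and $v$, is therefore at most $\alpha+C\sqrt{c_0}+o(1)$. This is below $1-\delta$ for small $c_0$ and large $n$. So the Type-II error exceeds $\delta$ at some $(P_v,Q_v)$. ∎

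### 7.5 Proof of Corollary 7

Parts (i) and (ii), and the sufficiency in (iii), follow from Corollary 3 and Theorem 6. For the necessity in (iii), put $r=S_*/m$. The separation (4) equals
$$c_0\Delta_*\big(r^{2\beta-1}/\log(er)\big)^{\theta/(2\theta+1)},$$
which is $O(\Delta_*)$ only if $r$ is bounded. ∎

## A Technical results

**Lemma A.1 (A witness in the sketched features).** *In the setting of Theorem 2, let $\lambda=(\Delta/2)^{1/(2\theta)}$. Suppose $\lambda\Delta\ge n^{-2}$, and that $n$ and $L\lambda$ exceed a sufficiently large constant. With probability at least $1-\delta/4$ over the seed, there is $w\in\mathbb R^l$ with*
$$\langle w,\bar D\rangle\ge\sqrt\Delta/2,\qquad\|w\|_H^2\le C(1+\nu/\lambda),\qquad|w|^2\le C/\lambda.$$
*The constants depend only on $\delta$ and $\kappa$.*

*Proof.* We discard a fixed number of events, each of probability a small multiple of $\delta$.

*Random features.* Let $\Pi$ be the spectral projection of $\mathcal T$ onto $[\lambda,\infty)$. Then $\|u-\Pi u\|^2\le\lambda^{2\theta}\le\|u\|^2/2$. So $f_0=\Pi u/\|\Pi u\|$ satisfies $\langle u,f_0\rangle\ge\|u\|/\sqrt2$.

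Put $g=\mathcal T^{-1}f_0$ and $\mathbf h=L^{-1/2}(\langle\bar\varphi_{\omega_i},g\rangle)_{i\le L}$. Let $f_1$ be the centered version of $\langle\mathbf h,\Phi_L\rangle$. Then
$$\mathbb Ef_1=f_0,\qquad\mathbb E|\mathbf h|^2=\langle g,\mathcal Tg\rangle\le1/\lambda,\qquad\mathbb E\|f_1-f_0\|^2\le\kappa/(L\lambda).$$
By Markov's inequality, we may assume $|\mathbf h|^2\le C/\lambda$ and $\|f_1-f_0\|\le1/5$. Write $\mu=P\Phi_L-Q\Phi_L$ and $\Sigma=\operatorname{Cov}_R\Phi_L$. Then
$$\langle\mathbf h,\mu\rangle=2\langle u,f_1\rangle\ge\sqrt\Delta,\qquad\|\mathbf h\|_\Sigma\le2.$$

Let $k=\lfloor l/2\rfloor-1$, and let $\Sigma_>$ be $\Sigma$ with its top $k$ eigenvalues set to zero. The nonzero eigenvalues of $\Sigma$ are those of $L^{-1}\sum_i\bar\varphi_{\omega_i}\otimes\bar\varphi_{\omega_i}$, whose mean is $\mathcal T$. Ky Fan's principle gives $\mathbb E\operatorname{Tr}\Sigma_>\le\sum_{i>k}\lambda_i$. We may therefore assume $\operatorname{Tr}\Sigma_>\le Cl\nu$.

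*Sketching.* Put $\mathbf e=\mathbf h/|\mathbf h|$. The vector $G\mathbf e$ and the matrix $G_\perp=G(I-\mathbf e\mathbf e^\top)$ are independent. Let $\mathcal W$ be the span of $\mu$ and the top $k$ eigenvectors of $\Sigma$. Let $a$ be the projection of $G\mathbf e$ onto $(G_\perp\mathcal W)^\perp$, a space of dimension at least $l/2$.

Given $G_\perp$, the variable $l|a|^2$ is chi-squared with at least $l/2$ degrees of freedom. So we may assume $|a|^2\ge c$. Since $G_\perp^\top a\perp\mathcal W$,
$$\mathbb E\|G_\perp^\top a\|_\Sigma^2\le l^{-1}\,\mathbb E\operatorname{Tr}(G_\perp\Sigma_>G_\perp^\top)\le l^{-1}\operatorname{Tr}\Sigma_>.$$
So we may also assume $\|G_\perp^\top a\|_\Sigma^2\le C\nu$. Set $w=|\mathbf h|\,a/|a|^2$. Then $G^\top w=\mathbf h+G_\perp^\top w$, and
$$\langle G^\top w,\mu\rangle\ge\sqrt\Delta,\qquad\|G^\top w\|_\Sigma^2\le C(1+\nu/\lambda),\qquad|w|^2\le C/\lambda.$$

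*Clipping and rounding.* For each $x$, the variable $|G\Phi_L(x)|^2$ is stochastically at most $\kappa\chi_l^2/l$. Also $\mathbb P(\chi_l^2/l>t)\le\sqrt2e^{-t/4}$. By the choice of $b$ and Markov's inequality, we may assume $\mathbb E_R|\Phi-G\Phi_L|^2\le Cn^{-4}$. Then
$$\|\langle w,\Phi-G\Phi_L\rangle\|^2\le Cn^{-4}/\lambda\le\Delta/16.$$
The claim follows from $|Pf-Qf|\le2\|f\|$ and $\mathbb E(f(X)-f(Y))^2\le4\operatorname{Var}_Rf$. ∎

**Lemma A.2 (Averaged iterates).** *Let $D_t\in\mathbb R^l$ be i.i.d. with $|D_t|\le r$ and $\gamma r^2\le\frac12$. Define $\bar D,H,F_t,\eta$ as in Section 7.2. Let $w_0=0$, $w_t=(I-\gamma D_tD_t^\top)w_{t-1}+\gamma D_t$ and $\bar w=T^{-1}\sum_{t\le T}w_t$. Then*
$$\mathbb E\langle\bar w,\bar D\rangle\ge\frac\eta2,\qquad\operatorname{Var}\langle\bar w,\bar D\rangle\le\frac{4\eta}T+4\gamma r^2\eta^2,\qquad\mathbb E\|\bar w\|_H^2\le4\eta+\frac{4l}T.$$

*Proof.* For $t\le T$ we have $\frac tTF_T\preceq F_t\preceq F_T\preceq\gamma TI$ and $F_tH\preceq I$. Since $\mathbb Ew_t=F_t\bar D$, the first claim follows.

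Write $w_t=w_t'+w_t''$. Both parts start at zero and follow the same recursion, with the additive term $\gamma D_t$ replaced by $\gamma(D_t-\bar D)$ and by $\gamma\bar D$, respectively.

The part $w_t'$ has mean zero. Because $\mathbb E(I-\gamma D_tD_t^\top)^2\preceq I-\gamma H$, induction gives
$$\mathbb Ew_t'w_t'^\top\preceq\gamma(I-\gamma H)+\gamma^2H=\gamma I.$$
Moreover $w_t'=(I-\gamma H)w_{t-1}'+\gamma\pi_t'$, where
$$\pi_t'=D_t-\bar D-(D_tD_t^\top-H)w_{t-1}'.$$
These are martingale differences with $\mathbb E\pi_t'\pi_t'^\top\preceq H+\gamma r^2H\preceq2H$. From $T\bar w'=\sum_sF_{T-s+1}\pi_s'$ we obtain
$$\operatorname{Var}\langle\bar w',\bar D\rangle\le2\eta/T,\qquad\mathbb E\|\bar w'\|_H^2\le2l/T.$$

Similarly,
$$w_t''=F_t\bar D+\gamma\sum_{s\le t}(I-\gamma H)^{t-s}\pi_s'',\qquad\pi_s''=-(D_sD_s^\top-H)w_{s-1}''.$$
The $\pi_s''$ are martingale differences with $\mathbb E|\pi_s''|^2\le r^2\,\mathbb E\|w_{s-1}''\|_H^2$. Let $V=\sum_{t\le T}\mathbb E\|w_t''\|_H^2$. Since $\gamma\sum_{i\ge0}H(I-\gamma H)^{2i}\preceq I$, we get $V\le T\eta+\gamma r^2V$, so $V\le2T\eta$. By convexity, $\mathbb E\|\bar w''\|_H^2\le2\eta$. Finally, $|F_t\bar D|^2\le\gamma T\eta$ gives
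$$\operatorname{Var}\langle\bar w'',\bar D\rangle\le T^{-2}\cdot\gamma T\eta\cdot r^2V\le2\gamma r^2\eta^2.$$
Adding the two parts costs a factor of $2$. ∎

**Proposition A.3 (Short summaries cannot whiten).** *Let $m\ge8$ and $0<\sigma\le1$. Let $\mathcal U$ be a family of at most $5^m$ Borel subsets of $\mathbb R^{2m}$. Let $A$ be an $m\times m$ matrix with i.i.d. $N(0,1/m)$ entries. Given $A$, let $x,\xi\sim N(0,I_m)$ be independent, and put $y=Ax+\sigma\xi$.*

*With probability at least $1-2e^{-m/2}$ over $A$, we have $\|A\|\le3$ and*
$$\sum_{U\in\mathcal U'}\frac{\big(\mathbb E[\langle\mathbf e,\xi\rangle\mathbf 1_U(x,y)]\big)^2}{\mathbb P\{(x,y)\in U\}}\le C\sigma^2\sqrt{\log(e/\sigma)} \tag{A.1}$$
*for every unit vector $\mathbf e$ and every pairwise disjoint subfamily $\mathcal U'\subset\mathcal U$. Here $C$ is absolute, and null sets are omitted from the sum.*

*Proof.* The standard bound on the norm of a Gaussian matrix gives $\mathbb P(\|A\|>3)\le e^{-m/2}$.

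Fix $\mathbf e$. Let $a=A^\top\mathbf e\sim N(0,I/m)$, and condition on $A'=(I-\mathbf e\mathbf e^\top)A$, which is independent of $a$. Write $\xi=\xi_1\mathbf e+\xi'$ with $\xi'\perp\mathbf e$, and put $y_1=\langle\mathbf e,y\rangle=\langle a,x\rangle+\sigma\xi_1$.

*Reduction to a second derivative.* Let $\phi$ be the $N(0,I_m)$ density and $\phi_\sigma$ the $N(0,\sigma^2)$ density. For $U\in\mathcal U$ and $s\in\mathbb R$, define
$$f_{U,s}(x)=\phi(x)\,\mathbb P_{\xi'}\{(x,\ s\mathbf e+A'x+\sigma\xi')\in U\},\qquad M_{U,s}=\int f_{U,s}.$$
Neither quantity depends on $a$. We have $0\le f_{U,s}\le(2\pi)^{-m/2}$, and $\sum_{U\in\mathcal U'}M_{U,s}\le1$ for every disjoint $\mathcal U'$. Put
$$g_{U,s}(w)=\int f_{U,s}(x)\,\phi_\sigma(w-\langle a,x\rangle)\,dx.$$
With $y_0=\sqrt{80\log(e/\sigma)}$, conditioning on $y_1$ gives
$$\mathbb P(U)=\int g_{U,s}(s)\,ds,\qquad\mathbb E[\xi_1\mathbf 1_U;\,|y_1|\le y_0]=-\sigma\int_{-y_0}^{y_0}g_{U,s}'(s)\,ds,$$
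where the derivative is in $w$.

A nonnegative smooth function on $\mathbb R$ satisfies Glaeser's inequality $g'^2\le2g\|g''\|_\infty$. Indeed, the quadratic $g(w)+tg'(w)+\frac12t^2\|g''\|_\infty$ is nonnegative for all $t$. Writing $\hat f(\omega)=\int f(x)e^{i\langle\omega,x\rangle}dx$, Fourier inversion gives
$$\|g_{U,s}''\|_\infty\le\frac1{2\pi}\int t^2|\hat f_{U,s}(ta)|\,dt.$$
By Cauchy–Schwarz,
$$\frac{\big(\mathbb E[\xi_1\mathbf 1_U;\,|y_1|\le y_0]\big)^2}{\mathbb P(U)}\le\sigma^2Z_U,\qquad Z_U=\int_{-y_0}^{y_0}\!\int_{\mathbb R}t^2|\hat f_{U,s}(ta)|\,dt\,ds. \tag{A.2}$$

*A high moment of $Z_U$.* Let $q=m/4\ge2$ and $q'=q/(q-1)$. Abbreviate $f=f_{U,s}$ and $M=M_{U,s}$. We have $(q')^{q-1}\le e$ and $\|f\|_{q'}^q\le\|f\|_1^{q-1}\|f\|_\infty$. So Theorem A.5 gives
$$\int|\hat f|^q\le(2\pi e/q)^{m/2}M^{q-1}.$$
The density of $ta$ is at most $(m/(2\pi t^2))^{m/2}$. Hence
$$\mathbb E_a|\hat f(ta)|^q\le(4e/t^2)^{m/2}M^{q-1}.$$
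Since also $|\hat f|\le M\le1$,
$$\big(\mathbb E_a|\hat f(ta)|^q\big)^{1/q}\le M^{1-4/m}\min\{1,\ 16e^2t^{-4}\}.$$
This bound is integrable against $t^2\,dt$. By Minkowski's inequality,
$$(\mathbb E_aZ_U^q)^{1/q}\le C\int_{-y_0}^{y_0}M_{U,s}^{1-4/m}\,ds. \tag{A.3}$$

*Union bound.* By Markov's inequality, $Z_U$ exceeds $(45e)^4$ times the right side of (A.3) with probability at most $(45e)^{-m}$. Take a union bound over $U\in\mathcal U$ and over $\mathbf e$ in a $\frac14$-net of the sphere with at most $9^m$ points. The total failure probability is at most $e^{-m}$.

For disjoint $\mathcal U'$, Hölder's inequality gives $\sum_{U\in\mathcal U'}M_{U,s}^{1-4/m}\le|\mathcal U|^{4/m}\le5^4$. So, outside the failure event, the terms (A.2) sum to at most $C\sigma^2y_0$ for every such $\mathcal U'$.

It remains to treat $|y_1|>y_0$. When $\|A\|\le3$, we have $\operatorname{Var}y_1\le10$, and so
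$$\sum_{U\in\mathcal U'}\frac{\big(\mathbb E[\xi_1\mathbf 1_U;\,|y_1|>y_0]\big)^2}{\mathbb P(U)}\le\mathbb E[\xi_1^2;\,|y_1|>y_0]\le\sqrt6\,e^{-y_0^2/40}\le\sigma^2.$$
This proves (A.1) on the net. The left side of (A.1) is a quadratic form in $\mathbf e$, so its maximum over the sphere is at most twice its maximum over the net. ∎

**Proposition A.4 (From weak summaries to low power).** *Let $R$ be a probability measure. Let $\zeta:\mathcal X\to\mathbb R^m$ have mean zero and $|\zeta|^2\le B$. For $v\in\{\pm m^{-1/2}\}^m$, let $\tilde u_v=\varepsilon\langle v,\zeta\rangle+r_v$ have mean zero, with $|\tilde u_v|\le b_0\le\frac12$ and $\|r_v\|^2\le\varsigma$.*

*Let $Z_1,\dots,Z_N$ be independent. Under $\mathbb P_0$ they have law $R$. Under $\mathbb P_v$ they have laws $(1+\epsilon_i\tilde u_v)R$, for fixed signs $\epsilon_i$. Consider a deterministic test that queries each $Z_i$ at most $p$ times, using a finite dictionary of finite-valued maps. Suppose every pairwise disjoint family $\mathcal U'$ of its cells satisfies*
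$$\sum_{U\in\mathcal U'}\frac{\mathbb E_R[\zeta\mathbf 1_U]\,\mathbb E_R[\zeta\mathbf 1_U]^\top}{R(U)}\preceq jI. \tag{A.4}$$
*Put $\Lambda=Nj$ if $p=1$, and $\Lambda=4Nj+16Bm$ otherwise. Then, for uniform $v$,*
$$\mathbb E_v\mathbb P_v(\text{reject})\le\mathbb P_0(\text{reject})+e^{-m}+\sqrt{\mathsf K/2},$$
*where*
$$\mathsf K=\frac{48(\varepsilon^2\Lambda)^2}m+12\,b_0^2\,\varepsilon^2\Lambda\,\mathbf 1_{\{p\ge2\}}+\Big(\frac{216\,\varepsilon^2\Lambda}m+54\Big)pN\varsigma.$$

*Proof.* Let $\mathcal F_t$ be generated by the first $t$ answers. These answers confine each observation to a cell, and the event of receiving them is the product of those cells. So, given $\mathcal F_t$ and $v$, each observation has its original law conditioned on its cell.

At query $t$, let $U_t$ be the cell of the queried observation, and let $U_t'\subset U_t$ be its cell after the answer. For a function $f$, put
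$$\partial_tf=\mathbb E_R[f\mid U_t']-\mathbb E_R[f\mid U_t],\qquad J_t=\mathbb E_0\big[\partial_t\zeta\,\partial_t\zeta^\top\mid\mathcal F_{t-1}\big].$$
The matrix $J_t$ is a function of the first $t-1$ answers.

*Step 1: $\sum_tJ_t\preceq\Lambda I$ with $\mathbb P_0$-probability at least $1-e^{-m}$.* If $p=1$, then $U_t=\mathcal X$ and (A.4) gives $J_t\preceq jI$.

For $p\ge2$, fix a unit vector $\mathbf e$. Consider an observation in cell $U$. Let $\Psi$ be the largest variance of $\langle\mathbf e,\mathbb E_R[\zeta\mid\text{final cell}]\rangle$ under $R(\cdot\mid U)$, over all adaptive uses of its remaining queries. Then $0\le\Psi\le B$, and initially $\Psi\le j$ by (A.4).

Put $a_t=\mathbf e^\top J_t\mathbf e$. By the law of total variance, query $t$ lowers the expected value of $\Psi$ for the queried observation by at least $a_t$. Since $\Psi\le B$,
$$1+\frac{\Psi-a_t}B\le\Big(1+\frac\Psi B\Big)e^{-a_t/(2B)}.$$
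Write $\Psi_{i,t}$ for the value of $\Psi$ for observation $i$ after $t$ queries. Then
$$\exp\Big(\frac1{2B}\sum_{s\le t}a_s\Big)\prod_{i=1}^N\Big(1+\frac{\Psi_{i,t}}B\Big)$$
is a $\mathbb P_0$-supermartingale with initial value at most $e^{Nj/B}$. Hence $\mathbb P_0\{\sum_ta_t>2Nj+8Bm\}\le e^{-4m}$. A union bound over a $\frac14$-net with at most $9^m$ points proves the claim.

Now stop the test, and reject, just before any query that would violate $\sum_tJ_t\preceq\Lambda I$. This cannot lower the power, and it raises the null rejection probability by at most $e^{-m}$. We may thus assume that $\sum_tJ_t\preceq\Lambda I$ always holds.

*Step 2: the answers reveal little about $v$.* From here on, $\mathbb E$ refers to uniform $v$ and data drawn from $\mathbb P_v$. Let $\epsilon$ be the sign of the queried observation. Given $v$ and $\mathcal F_{t-1}$, the likelihood ratio of the next answer with respect to $\mathbb P_0$ is
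$$1+\epsilon g_v\big(\varepsilon\langle v,\partial_t\zeta\rangle+\partial_tr_v\big),\qquad g_v=\big(1+\epsilon\,\mathbb E_R[\tilde u_v\mid U_t]\big)^{-1}. \tag{A.5}$$
Here $g_v\le2$ and $|g_v-1|\le2b_0$. If $p=1$, then $g_v=1$.

The conditional law of the queried observation is at least $\frac13R(\cdot\mid U_t)$. Therefore
$$\mathbb E\sum_t\mathbb E_R[r_v^2\mid U_t]\le3p\sum_i\mathbb E\,r_v^2(Z_i)\le\tfrac92\,pN\varsigma. \tag{A.6}$$
Let $W$ be the list of all answers. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$I(v;W)\le\mathbb E\sum_t\big(8\varepsilon^2v^\top J_tv+8\,\mathbb E_R[r_v^2\mid U_t]\big)\le8\varepsilon^2\Lambda+36\,pN\varsigma.$$
Put $\bar v=\mathbb E[v\mid W]$. By Pinsker's inequality and the independence of the coordinates of $v$,
$$\mathbb E|\bar v|^2\le\frac2m\sum_iI(v_i;W)\le\frac2m\,I(v;W).$$

*Step 3: the answers reveal little about the hypothesis.* Under the mixture, the likelihood ratio of the next answer is the posterior mean of (A.5). Split the perturbation in (A.5) as
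$$\varepsilon\langle v,\partial_t\zeta\rangle+(g_v-1)\,\varepsilon\langle v,\partial_t\zeta\rangle+g_v\,\partial_tr_v.$$
Let $\bar v_{t-1}=\mathbb E[\bar v\mid\mathcal F_{t-1}]$. By Jensen's inequality, the conditional $\chi^2$-divergence from $\mathbb P_0$ is at most
$$3\varepsilon^2\,\bar v_{t-1}^\top J_t\bar v_{t-1}+12\,\mathbb E\Big[b_0^2\varepsilon^2\mathbf 1_{\{p\ge2\}}\,v^\top J_tv+\mathbb E_R[r_v^2\mid U_t]\ \Big|\ \mathcal F_{t-1}\Big].$$
Since $J_t$ is $\mathcal F_{t-1}$-measurable, Jensen's inequality also gives
$$\mathbb E\sum_t\bar v_{t-1}^\top J_t\bar v_{t-1}\le\mathbb E\,\bar v^\top\Big(\sum_tJ_t\Big)\bar v\le\Lambda\,\mathbb E|\bar v|^2.$$
Sum over $t$ and use Step 2 and (A.6). The Kullback–Leibler divergence of the mixture law of $W$ from its null law is then at most $\mathsf K$. Pinsker's inequality completes the proof. ∎

**Theorem A.5 (Sharp Hausdorff–Young inequality; Beckner, 1975).** *Let $q\ge2$, $q'=q/(q-1)$ and $f\in L^{q'}(\mathbb R^m)$. With $\hat f(\omega)=\int f(x)e^{i\langle\omega,x\rangle}dx$,*
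$$\int_{\mathbb R^m}|\hat f(\omega)|^q\,d\omega\le(2\pi)^m\Big(\frac{(q')^{q-1}}q\Big)^{m/2}\|f\|_{q'}^q.$$
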